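# Q-learning with Linear Function Approximation: A One-Step Proof of the Finite-Time Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen, Zhang, Doan, Maguluri and Clarke bounded the mean-square error of unprojected nonlinear stochastic approximation under Markovian noise, and deduced a finite-time bound for Q-learning with linear function approximation. We give a short proof of both results. We add to the squared error a nonnegative sum over the next $\tau$ samples, all evaluated at the current iterate, where $\tau$ is the mixing time. The sample responsible for the Markovian bias then cancels exactly, and only consecutive iterates need to be compared. The proof uses no multi-step estimate of the trajectory, no preliminary boundedness argument, and no Poisson equation. The resulting bounds have smaller constants and hold from time zero. We also make explicit a normalization that the original proof of the general theorem uses tacitly, and show that some such normalization is necessary.

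## 1 Introduction

In reinforcement learning, an agent often has to learn from a single trajectory of an unknown Markov decision process (MDP). Q-learning [17] does so by estimating the optimal state-action value function, which in large problems is approximated by a linear combination of features. The resulting algorithm can diverge [1], but it is stable under suitable conditions on the sampling policy [13].

Chen et al. [6] obtained a finite-time bound under one such condition, as a consequence of a theorem on nonlinear stochastic approximation (SA). That theorem must overcome two difficulties at once: the current sample is correlated with the current iterate, and no projection keeps the iterates bounded.

One approach looks back by a mixing time $\tau$ and compares $\theta_k$ with $\theta_{k-\tau}$. It was used with a projection in [3] and without one in [15, 6]; see also the recent survey [5]. Mitra [14] simplified it by first proving inductively that the iterates are bounded in mean square. A second approach perturbs the Lyapunov function by a sum of conditional expectations of future noise [10], which for Markov chains amounts to solving a Poisson equation [2]. Recent uses of the Poisson equation include [8, 9, 12], and the correction is absorbed into the drift function in [8, 12]. The elementary analysis in [4] concerns martingale difference noise.

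This paper makes three contributions. First, we prove the SA theorem of [6] from one pathwise identity and one Lipschitz estimate. Second, we shorten the passage from SA to Q-learning. Third, we identify and repair a missing normalization in the statement of the SA theorem.

Our argument belongs to the perturbed Lyapunov method of Kushner [10], and we do not claim the idea of a correction term. Pairing the iterate at time $k$ with the sample at time $k+\tau$ appears in Duchi et al. [7], and a Lyapunov function built from future *iterates* appears in [16]. What we have not seen elsewhere is the correction used here: a finite sum of actual future samples, neither centered nor conditioned, and shifted to be nonnegative. The reduction of Q-learning to SA is that of [6].

## 2 MDP and Q-learning

Let $\mathcal S$ and $\mathcal A$ be the finite state and action spaces of an MDP with transition matrices $P_a$, reward function $\mathcal R$, and discount factor $\gamma\in(0,1)$. A fixed policy $\pi$ generates a trajectory $\{(S_k,A_k)\}$. The optimal Q-function is approximated by $\phi(s,a)^\intercal\theta$, where $\theta\in\mathbb R^d$ and $\|\phi(s,a)\|\le1$. All norms are Euclidean.

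Put $X_k=(S_k,A_k,S_{k+1})$. With step size $\epsilon>0$ and a deterministic initial point $\theta_0$, Q-learning is the recursion

$$\theta_{k+1}=\theta_k+\epsilon F(X_k,\theta_k),\tag{1}$$

where

$$F((s,a,s'),\theta)=\phi(s,a)\Big[\mathcal R(s,a)+\gamma\max_{a'}\phi(s',a')^\intercal\theta-\phi(s,a)^\intercal\theta\Big].\tag{2}$$

## 3 Main Results

Section 3.1 treats recursion (1) for a general $F$, and Section 3.2 specializes to (2). Section 3.3 compares the argument with earlier ones. Complete proofs are in the Appendix.

### 3.1 Finite-time analysis of nonlinear stochastic approximation

Let $\{X_k\}$ be a Markov chain on a finite set $\mathcal X$, and let $F:\mathcal X\times\mathbb R^d\to\mathbb R^d$. We work under the hypotheses of [6].

**Assumption 3.1.** *The chain $\{X_k\}$ is irreducible and aperiodic.*

Write $\bar F(\theta)$ for the mean of $F(\cdot,\theta)$ under the stationary distribution.

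**Assumption 3.2.** *There is $L>0$ such that, for every $x$, the map $F(x,\cdot)$ is $L$-Lipschitz and $\|F(x,0)\|\le L$.*

In particular,

$$\|F(x,\theta)\|\le L(\|\theta\|+1).\tag{3}$$

**Assumption 3.3.** *There are $\theta^*\in\mathbb R^d$ and $\alpha>0$ such that $\bar F(\theta^*)=0$ and $(\theta-\theta^*)^\intercal\bar F(\theta)\le-\alpha\|\theta-\theta^*\|^2$ for all $\theta$.*

**Definition 3.1.** *The mixing time $\tau$ is the least integer $t\ge1$ such that*

$$\big\|\mathbb E[F(X_k,\theta)\mid X_0=x]-\bar F(\theta)\big\|\le\epsilon(\|\theta\|+1)\quad\text{for all }k\ge t,\ x\in\mathcal X,\ \theta\in\mathbb R^d.\tag{4}$$

The following standard fact shows that the step size condition below holds for all small $\epsilon$.

**Lemma 3.1.** *Under Assumptions 3.1 and 3.2, $\tau$ is finite, and $\tau=O(\log(1/\epsilon))$ as $\epsilon\to0$ (see Appendix A).*

**Theorem 3.1.** *Let Assumptions 3.1–3.3 hold. Put $K=\max(1,L^2\tau)$, and suppose that $27\epsilon K\le\alpha$. Then for all $k\ge0$,*

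$$\mathbb E\|\theta_k-\theta^*\|^2\le\beta_1(1-\alpha\epsilon)^k+\frac{17(\|\theta^*\|+1)^2}{\alpha}\,\epsilon K,\tag{5}$$

*where $\beta_1=(\|\theta_0\|+\|\theta_0-\theta^*\|+1)^2$ (see Appendix B).*

**Remark 3.1.** Theorem 3.1 of [6] asserts that, if $\epsilon\tau\le\min\{1/(4L),\alpha/(114L^2)\}$, then for $k\ge\tau$,

$$\mathbb E\|\theta_k-\theta^*\|^2\le\beta_1(1-\alpha\epsilon)^{k-\tau}+\frac{114L^2(\|\theta^*\|+1)^2}{\alpha}\,\epsilon\tau.\tag{6}$$

Its proof tacitly assumes $L^2\tau\ge1$: the estimate of $(T_2)$ in Lemma B.3 there uses $\epsilon+4L^2\epsilon\tau\le5L^2\epsilon\tau$. In that case $K=L^2\tau$, so (5) implies (6), and does so under a weaker step size condition. One can always arrange $L\ge1$ by enlarging $L$, and this is automatic for Q-learning. Without any normalization, (6) is false (see Appendix D). The bound (5) holds for every $L>0$.

### 3.2 Finite-time analysis of Q-learning with linear function approximation

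Now let $F$ be given by (2), and put $L=1+\gamma+\max_{s,a}|\mathcal R(s,a)|$.

**Theorem 3.2.** *Suppose that:*

*(a) Under $\pi$, the chain $\{S_k\}$ is irreducible and aperiodic, with stationary distribution $\mu$.*

*(b) The function $\bar F$ has a zero $\theta^*$, and for some $\alpha>0$, with $s\sim\mu$ and $a\sim\pi(\cdot|s)$,*

$$\gamma^2\,\mathbb E\big[\max_{a'}(\phi(s,a')^\intercal\theta)^2\big]-\mathbb E\big[(\phi(s,a)^\intercal\theta)^2\big]\le-\alpha\|\theta\|^2\quad\text{for all }\theta.\tag{7}$$

*(c) $\epsilon\tau\le\alpha/(54L^2)$.*

*Then for all $k\ge0$, with $\beta_1$ as above (see Appendix C),*

$$\mathbb E\|\theta_k-\theta^*\|^2\le\beta_1\Big(1-\frac{\alpha\epsilon}{2}\Big)^k+\frac{34L^2(\|\theta^*\|+1)^2}{\alpha}\,\epsilon\tau.$$

**Remark 3.2.** This contains Theorem 3.2 of [6] exactly as stated there. That theorem has $228$ in place of both $54$ and $34$, and the exponent $k-\tau$ in place of $k$.

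### 3.3 Discussion

Expanding $\|\theta_{k+1}-\theta^*\|^2$ produces the term $(\theta_k-\theta^*)^\intercal F(X_k,\theta_k)$. Its expectation is hard to bound because $X_k$ and $\theta_k$ are correlated. With $X_{k+\tau}$ in place of $X_k$, the bound would be immediate from (4). A sliding sum of $\tau$ such terms makes exactly this exchange, since each move of the window drops $X_k$ and picks up $X_{k+\tau}$.

The table lists the steps of earlier proofs that this makes unnecessary.

| Step | Chen et al. [6] | Mitra [14] | Poisson method [9] | This paper |
|---|---|---|---|---|
| Estimate $\theta_k-\theta_{k-\tau}$ | yes | yes | no | no |
| Decompose the bias around $\theta_{k-\tau}$ | yes | yes | no | no |
| Treat the first $\tau$ iterates separately | yes | yes | no | no |
| First prove boundedness for all time | no | yes | no | no |
| Obtain a Poisson solution with Lipschitz and growth bounds | no | no | yes | no |

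In their place we need only the change in a product of two Lipschitz functions over one step. Because the correction is nonnegative, it can simply be discarded at the end.

The alternative proofs also reach different conclusions from (6). The proof in [14] is written for temporal-difference learning, and its non-decaying term depends on $\theta_0$. The constants in [9] depend on the Poisson solution, an infinite series for which (4) bounds the individual tail terms but not their sum. In return, that method avoids the logarithm in Lemma 3.1 and allows periodic chains, which we do not attempt.

## 4 Conclusion

The finite-time bounds of [6] follow from a one-step drift inequality once the Lyapunov function is allowed to depend on the next $\tau$ samples. Such a function need not be adapted to the past, which is harmless because only its expectation is used. Mixing enters once, at a single lag, and every other estimate holds on each sample path.

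## A Proof of Lemma 3.1

We use the convergence theorem for Markov chains [11, Theorem 4.9]. It states that a finite, irreducible, aperiodic transition matrix $P$ with stationary distribution $\nu$ satisfies $\max_x\sum_y|P^k(x,y)-\nu(y)|\le C\rho^k$ for some $C>0$ and $\rho\in(0,1)$. By (3), the left side of (4) is at most $LC\rho^k(\|\theta\|+1)$. Hence (4) holds as soon as $LC\rho^t\le\epsilon$. □

## B Proof of Theorem 3.1

Write

$$r_k=\|\theta_k-\theta^*\|,\qquad m_k=\|\theta_k\|+1,\qquad \delta_k=\|\theta_{k+1}-\theta_k\|,\qquad c=\|\theta^*\|+1.$$

Since $\bar F$ is $L$-Lipschitz and vanishes at $\theta^*$, Assumption 3.3 forces $\alpha\le L$. The step size condition therefore gives $\alpha\epsilon\le\epsilon\tau L\le1/27$. Every random variable below takes finitely many values.

**The Lyapunov function.** Define

$$h(x,\theta)=(\theta-\theta^*)^\intercal F(x,\theta)+\|\theta-\theta^*\|\cdot L(\|\theta\|+1),\qquad W_k=r_k^2+2\epsilon\sum_{j=k}^{k+\tau-1}h(X_j,\theta_k).$$

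By (3) and Cauchy–Schwarz, $0\le h(x,\theta_k)\le2Lr_km_k$, so

$$r_k^2\le W_k\le r_k^2+4\epsilon\tau L\,r_km_k.\tag{8}$$

**The cancellation.** By (1),

$$r_{k+1}^2-r_k^2=2\epsilon(\theta_k-\theta^*)^\intercal F(X_k,\theta_k)+\delta_k^2.$$

Moving the window forward by one, with $\theta_k$ held fixed, changes the sum in $W_k$ by

$$h(X_{k+\tau},\theta_k)-h(X_k,\theta_k)=(\theta_k-\theta^*)^\intercal\big(F(X_{k+\tau},\theta_k)-F(X_k,\theta_k)\big).$$

The two inner products with $F(X_k,\theta_k)$ cancel, leaving

$$W_{k+1}-W_k=\underbrace{2\epsilon(\theta_k-\theta^*)^\intercal F(X_{k+\tau},\theta_k)}_{T_1}+\underbrace{\delta_k^2+2\epsilon\sum_{j=k+1}^{k+\tau}\big[h(X_j,\theta_{k+1})-h(X_j,\theta_k)\big]}_{T_2}.\tag{9}$$

**The term $T_1$.** The variables $X_0,\dots,X_k$ determine $\theta_k$. By the Markov property and (4), the conditional mean of $F(X_{k+\tau},\theta_k)$ given these variables is within $\epsilon m_k$ of $\bar F(\theta_k)$. Assumption 3.3 then gives

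$$\mathbb E[T_1]\le\mathbb E\big[-2\alpha\epsilon r_k^2+2\epsilon^2r_km_k\big].\tag{10}$$

**The term $T_2$.** Each of the two summands of $h(x,\cdot)$ is a product of two factors. At $\theta_k$ these factors have norms at most $r_k$ and $Lm_k$, and on passing to $\theta_{k+1}$ they change by at most $\delta_k$ and $L\delta_k$, respectively. So each product changes by at most $L\delta_k(r_k+m_k+\delta_k)$. Since $\delta_k\le\epsilon Lm_k\le m_k/4$ by (3),

$$T_2\le\epsilon^2L^2m_k^2+4\epsilon^2\tau L^2m_k\big(r_k+\tfrac54m_k\big)\le\epsilon^2K\big(4r_km_k+6m_k^2\big).\tag{11}$$

**The recursion.** From (8) and $\alpha\le L$ we have $\alpha\epsilon W_k\le\alpha\epsilon r_k^2+4\epsilon^2Kr_km_k$. Combining this with (9)–(11) and $K\ge1$ gives

$$\mathbb E[W_{k+1}]-(1-\alpha\epsilon)\mathbb E[W_k]\le\mathbb E\big[-\alpha\epsilon r_k^2+\epsilon^2K(10r_km_k+6m_k^2)\big].$$

Because $m_k\le r_k+c$,

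$$10r_km_k+6m_k^2\le16r_k^2+22r_kc+6c^2\le27r_k^2+17c^2.$$

The hypothesis $27\epsilon K\le\alpha$ now yields, for every $k\ge0$,

$$\mathbb E[W_{k+1}]\le(1-\alpha\epsilon)\mathbb E[W_k]+17\epsilon^2Kc^2.$$

Iterating, $\mathbb E[W_k]\le(1-\alpha\epsilon)^k\,\mathbb E[W_0]+17\epsilon Kc^2/\alpha$. Finally, (8) gives $r_k^2\le W_k$ and $W_0\le(r_0+m_0)^2=\beta_1$. This proves (5). □

## C Proof of Theorem 3.2

We check the three assumptions on $\mathcal X=\{(s,a,s'):\pi(a|s)P_a(s,s')>0\}$.

*Assumption 3.1.* Let $P_\pi$ be the transition matrix of $\{S_k\}$. For $k\ge1$,

$$\mathbb P\big(X_k=(s,a,s')\mid X_0=(s_0,a_0,s_1)\big)=P_\pi^{k-1}(s_1,s)\,\pi(a|s)P_a(s,s').$$

By (a), this tends to $\mu(s)\pi(a|s)P_a(s,s')>0$. Hence $\{X_k\}$ is irreducible and aperiodic, and the limit is its stationary distribution. Under it, both $s$ and $s'$ have law $\mu$.

*Assumption 3.2.* For all $\theta$ and $\theta'$,

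$$\big|\max_{a'}\phi(s',a')^\intercal\theta-\max_{a'}\phi(s',a')^\intercal\theta'\big|\le\max_{a'}|\phi(s',a')^\intercal(\theta-\theta')|.\tag{12}$$

As $\|\phi\|\le1$, the map $F(x,\cdot)$ is $(1+\gamma)$-Lipschitz, and $\|F(x,0)\|\le\max|\mathcal R|$. Both constants are at most $L$.

*Assumption 3.3.* For $x=(s,a,s')$, put $u=\phi(s,a)^\intercal(\theta-\theta^*)$ and $v=\max_{a'}|\phi(s',a')^\intercal(\theta-\theta^*)|$. By (12),

$$(\theta-\theta^*)^\intercal\big(F(x,\theta)-F(x,\theta^*)\big)\le\gamma|u|v-u^2\le\tfrac12(\gamma^2v^2-u^2).$$

Average over the stationary distribution and apply (7) to $\theta-\theta^*$, using $s'\sim\mu$. This gives $(\theta-\theta^*)^\intercal\bar F(\theta)\le-\frac\alpha2\|\theta-\theta^*\|^2$.

Since $L\ge1$, we have $K=L^2\tau$. The result is now Theorem 3.1 with $\alpha/2$ in place of $\alpha$. □

## D The Normalization in Remark 3.1

This example is not used in the proofs. Let $\{X_k\}$ be the chain on $\{-1,1\}$ that starts at $1$ and changes sign with probability $10^{-5}$ at each step. Take

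$$F(x,\theta)=\frac{x-\theta}{20},\qquad L=\alpha=\epsilon=\frac1{20},\qquad\theta_0=\theta^*=0.$$

Assumptions 3.1–3.3 hold. Since $|F(x,\theta)-\bar F(\theta)|=\epsilon$, we have $\tau=1$, and the step size condition preceding (6) is satisfied.

At $k=2000$, the right side of (6) is $(399/400)^{1999}+114/400<0.3$. However, with probability at least $0.98$ the first $2000$ samples all equal $1$, and then $\theta_{2000}=1-(399/400)^{2000}>0.99$. The left side of (6) therefore exceeds $0.96$. Thus (6) cannot hold for all $L>0$ without a normalization.
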